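# The Frieze–Clarke scheme on random m-dimensional 0–1 knapsack problems: Lower bounds and limit laws

Claude

*Autonomous unpublished manuscript*

We find the exact order in probability of the error made by the approximation scheme of Frieze and Clarke on their random knapsack problems ($m$ fixed, unit capacities, independent uniform coefficients), for every enumeration depth $1\le k=o(n^{1/(m+1)})$. For small $k$ the additive error has order $k^{-m/(m+2)}$, however large $n$ is, and this law changes twice as $k$ grows.

We also obtain Weibull limit laws inside the first two ranges when $k\to\infty$.

## 1. Introduction

We study the random 0–1 program

$$\text{Maximise}\quad \sum_{j=1}^n c_jx_j,\tag{1.1a}$$
$$\text{Subject to}\quad \sum_{j=1}^n a_{ij}x_j\le 1,\quad i=1,\dots,m,\tag{1.1b}$$
$$x_j\in\{0,1\},\quad j=1,\dots,n.\tag{1.1c}$$

Here $m\ge1$ is fixed, and the $c_j$ and $a_{ij}$ are independent and uniform on $[0,1]$. The optimal value is $Z_{mn}$.

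For a set $S$ of items, let LP($S$) be the linear relaxation in which the items of $S$ are fixed at 1, and every other item whose profit exceeds $\min_{j\in S}c_j$ is fixed at 0. The remaining variables are *free*. The algorithm $\mathcal A_k$ of Frieze and Clarke [9] solves each feasible LP($S$) with $|S|\le k$, rounds the solution down, and keeps the best value $\hat z_k$. Its additive error is

$$E_k=Z_{mn}-\hat z_k .$$

Since $E_0\le m$ and $Z_{mn}$ has order $n^{1/(m+1)}$, plain rounding already has relative error at most $n^{-a}$ with probability tending to 1, for each $a<1/(m+1)$. Frieze and Clarke ended their paper by asking how the accuracy changes when the scheme is run with a small $k$. We answer this question. Put

$$K=(m+1)(m+2)\Big(\frac{n}{(m+2)!}\Big)^{1/(m+1)},\qquad K_1=K^{(m+2)/(2m+3)},\qquad K_2=\frac{K}{\log^{m+1}K}.$$

Theorem 4.1 shows that the exact order of $E_k$, in probability, is

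$$\begin{cases}k^{-m/(m+2)} & \text{for } 1\le k\le K_1,\\ K^{2/(m+1)}k^{-(m+3)/(m+1)}&\text{for } K_1\le k\le K_2,\\ (\log^2K)/k&\text{for } K_2\le k=o(K).\end{cases}\tag{1.2}$$

In particular, the exponent $1/(m+1)$ cannot be improved by any fixed $k$, or even by $k=n^{o(1)}$. Theorem 4.2 gives the limit distributions inside the first two ranges. For example, if $m=1$, $k\to\infty$ and $k=o(n^{3/10})$, then

$$\Pr(k^{1/3}E_k>t)\to\exp(-(2t)^{3/2}).\tag{1.3}$$

The reason for the slow decay is as follows. In any good solution the guessed items all have profit very close to 1, so changing the guess changes their total profit by almost an integer. The fractional part of the loss must therefore be removed by the linear program. Exchanging $L$ guessed items costs about $L^2/k$ and gives access to about $L^m$ roundings, the best of which leaves a fractional part of about $L^{-m}$. Balancing these gives the first line of (1.2). The second line takes over when the small differences between the guessed profits become useful.

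Section 2 describes the problem near the optimum of LP($\varnothing$). Section 3 treats the guessed items and the free items separately, and Section 4 combines the two.

### Previous work

The worst-case running time of the scheme was improved by Caprara, Kellerer, Pferschy and Pisinger [7], and recently by Bringmann, Kulik and Węgrzycki [5]. The other question in [9], on the asymptotic value of $Z_{mn}$, was settled by Schilling [13]. Calvin and Leung [6] found a limit law for the error of the greedy algorithm with one constraint. We know of no earlier lower bound for $E_k$ with $k\ge1$, and of no upper bound that tends to zero.

The closest work concerns capacities proportional to $n$. Lueker [12] for $m=1$, and Dyer and Frieze [8] for fixed $m$, bounded the integrality gap by $O(\log^2n/n)$. Borst, Dadush, Huiberts and Tiwari [3] gave a Gaussian analogue. Those proofs may change any variables they wish, whereas $\mathcal A_k$ sees only a restricted family of solutions.

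We borrow from these papers the gap formula (2.3) and the idea of repairing a solution with a random subset sum. Our Lemma 3.1 is a variant of [8, Lemma 3.4], and the last line of (1.2) has the same origin as their bound. Counting the sets of small reduced cost goes back to Goldberg and Marchetti-Spaccamela [10]. The use of factorial moments in Lemma 3.4, with tuples sorted by rank, follows work on number partitioning and spin glasses [2, 4].

## 2. The linear programming relaxation

### Notation

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. The symbols $O_p$ and $o_p$ denote bounds in probability. We say that $X_n$ has *exact order* $\delta_n$ if for every $\epsilon>0$ there is a $C$ with $\Pr(\delta_n/C\le X_n\le C\delta_n)\ge1-\epsilon$ for all large $n$. Constants may depend on $m$ and on parameters declared fixed.

We write $\sigma(v)$ for the sum of the coordinates of $v$, and $|U|$ for the volume of a convex set $U$. Let $\Delta=\{p\in\mathbb R^m_+:\sigma(p)\le1\}$ and $\Sigma=\{\omega\in\mathbb R_+^m:\sigma(\omega)=1\}$. If $p=s\omega$ and $d\omega$ is the uniform probability measure on $\Sigma$, then $dp=s^{m-1}ds\,d\omega/(m-1)!$. Put

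$$H=\int_\Delta pp^{\mathsf T}dp=\frac{I+\mathbf 1\mathbf 1^{\mathsf T}}{(m+2)!}.$$

We use standard facts about Poisson processes, including the Mecke equation [11]. We also use the *local limit theorem* [1, §19]: for independent copies of a bounded random vector with bounded density, the density of the normalised sum converges uniformly to the normal density.

With probability 1, every feasible LP($S$) is primal and dual non-degenerate. Its optimal solution and dual prices are then unique. A free variable is 1, fractional or 0 according as its reduced cost is positive, zero or negative. The number of fractional variables equals the number of positive prices.

Let $x^*$, $y$ and $z_{\rm LP}$ be the solution, prices and value of LP($\varnothing$). Define

$$p_j=(y_1a_{1j},\dots,y_ma_{mj}),\qquad r_j=c_j-\sigma(p_j),\qquad B=\{j:r_j=0\},\qquad \nu=\frac n{y_1\cdots y_m}.$$

Let $P_B$ be the matrix with columns $p_j$, $j\in B$, in random order. Put $\nu_0=m!\,K$ and $\lambda=\nu_0/(m+2)!$, so that $n=\nu_0\lambda^m$.

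**Lemma 2.1.** *W.h.p. $|B|=m$, and $y/\lambda\to\mathbf 1$ in probability. If $\eta=\eta(n)\to0$, the joint law of $\nu$, $P_B$, $x_B^*$ and $\{(p_j,r_j):0<|r_j|\le\eta\}$ is within $o(1)$ in total variation of a law with the following properties.*

*(i) $\nu$, $P_B$ and $x_B^*$ are independent, and $\nu/\nu_0\to1$ in probability.*

*(ii) $x_B^*$ is uniform on $[0,1]^m$, and $P_B$ has density proportional to $(\det P_B)^2$ on $\Delta^m$.*

*(iii) Given these, the points $(p_j,r_j)$ form a Poisson process of intensity $\nu$ on $\{p\ge0,\ |r|\le\eta,\ 0\le\sigma(p)+r\le1\}$.*

**Proof.** A column $a_j$ lies in $[0,2/\lambda]^m$ with probability $o(1)$. Up to $o(1)$ in total variation, the items with this property therefore form a Poisson process of intensity $n$.

Call a set $B$ of $m$ such items *certified* if the prices defined by $y\cdot a_j=c_j$, $j\in B$, all exceed $2\lambda/3$, and

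$$y-\sum_{r_j>0}p_j=P_Bx\quad\text{for some }x\in(0,1)^m.$$

Items outside the box then have $r_j<-1/3$. By complementary slackness, $B$ is the optimal basis and $x=x_B^*$. Hence at most one set is certified.

Write $y_i=\lambda\exp(q_i/\sqrt{\nu_0})$. For given $y$, the points $(p_j,r_j)$ have intensity $\nu$. Let $V$ and $V'$ be the sums of $p_j$ over $0<r_j\le\eta$ and over $r_j>\eta$. Let $\phi$ be the density of $V'$, ignoring its atom at 0.

Changing variables from $(a_j,c_j)_{j\in B}$ to $(P_B,q)$ turns the intensity of ordered $m$-tuples into $\nu^m\nu_0^{-m/2}|\det P_B|\,dP_B\,dq$. Changing from $V'$ to $x$ gives another factor $|\det P_B|$. By the Mecke equation, the data of the certified set have sub-probability density

$$\frac1{m!}\,\nu^m\nu_0^{-m/2}(\det P_B)^2\,\phi(y-V-P_Bx)\tag{2.1}$$

with respect to $dq\,dP_B\,dx$ and the Poisson law in (iii).

Fix $q$. Each coordinate of $V+V'$ has mean

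$$\nu\int_\Delta p_1(1-\sigma(p))\,dp=\frac{\nu}{(m+2)!}=\lambda\exp(-\sigma(q)/\sqrt{\nu_0}).$$

The coordinates of $V$ have variance $O(\eta\nu_0)$. Therefore

$$y-V-P_Bx=\operatorname{Exp}(V')+\sqrt{\nu_0}\,(Hq+o_p(1)).$$

Now $V'/(1-\eta)$ is the sum of a Poisson number of independent vectors with a fixed bounded density. Apply the local limit theorem given the number of terms, and then the central limit theorem to that number. It follows that (2.1) converges in probability to $(\det P_B)^2\psi(Hq)/m!$, where $\psi$ is a fixed normal density.

This limit has total mass 1, because $\int_{\Delta^m}(\det P)^2dP=m!\det H$ and $\int\psi(Hq)\,dq=1/\det H$. Scheffé's argument now gives convergence in total variation. ∎

We shall work with the law in Lemma 2.1 and condition on $\nu$, treating it as a number with $\nu\sim m!\,K$. Only one further fact about the items with $|r_j|>\eta$ is needed. If $h\to0$ and $hK\to\infty$, then

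$$|\{j:r_j>0,\ c_j>1-h\}|=(1+o_p(1))\,hK.\tag{2.2}$$

Indeed, this count lies w.h.p. between the binomial counts for the prices $(1\pm\epsilon)\lambda\mathbf 1$, whose means are asymptotic to $(1\pm\epsilon)^{-m}hK$.

### Changing the rounded solution

Let $e_j=-1$ if $r_j>0$ and $e_j=1$ otherwise. For a set $F$ of items, let $x^F$ be obtained from $\lfloor x^*\rfloor$ by complementing the variables in $F$. Put

$$P(F)=\sum_{j\in F}e_jp_j,\qquad \rho(F)=\sum_{j\in F}|r_j|,\qquad s_0=P_Bx_B^*,\qquad s(F)=s_0-P(F).$$

The coordinates of $s(F)$ are the slacks of $x^F$ multiplied by the prices, so $x^F$ is feasible exactly when $s(F)\ge0$. Since $e_jr_j=-|r_j|$,

$$\operatorname{loss}(F):=z_{\rm LP}-c\cdot x^F=\sigma(s_0)-\sum_{j\in F}e_jc_j=\sigma(s(F))+\rho(F).\tag{2.3}$$

Given all the data of Lemma 2.1 except $x_B^*$, the vector $s_0$ is bounded and

$$s_0\text{ has density at most }|\det P_B|^{-1}.\tag{2.4}$$

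By (ii), this bound has finite mean.

## 3. Guessed items and free items

Define

$$L=\min\{k^{1/(m+2)},\,(K/k)^{1/(m+1)}\},\qquad \delta_k=\frac{L^2+\log^2k}{k},\qquad Y=L^{2/3}+\log k .$$

Up to constant factors, $\delta_k$ is the quantity (1.2). Until Theorem 4.1 we assume that $k\to\infty$ and $k=o(K)$. Then

$$L\to\infty,\qquad L\le k^{1/3},\qquad Lk/K\le L^{-m},\qquad \delta_k=O(L^{-m}).$$

Take $\eta=k^{-1/4}$, and call the items with $|r_j|\le\eta$ *core items*. Fix $\beta\in(1/2,2)$ and put $h=\beta k/K$. Let $W$ be the set of core items outside $B$ with $c_j>1-h$. By (2.2), when $\beta$ is near 1 these are roughly the core items whose values the algorithm guesses.

### The guessed items

We start with the tool for making fine corrections.

**Lemma 3.1.** *Let $X_1,X_2,\dots$ be independent copies of a bounded symmetric random vector in $\mathbb R^m$ with bounded density. For each $\epsilon>0$ there is a $c>0$ such that the following holds for all large $l$. If $\|z\|\le cl$, then with probability at least $1-\epsilon$ some subset of $X_1,\dots,X_l$ has sum within $e^{-cl}$ of $z$.*

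**Proof.** The set $\{\sum_{i\le l/2}t_iX_i:0\le t_i\le1\}$ has support function $\sum_{i\le l/2}(\alpha\cdot X_i)^+$. By the law of large numbers, with probability tending to 1 it contains a ball of radius $\Omega(l)$ about 0. Rounding a basic solution for the $t_i$ gives a subset sum within a constant $C_0$ of $z$.

Divide the other vectors into a large fixed number of batches of size $b$, and put $\theta=2^{-b/(2m)}$. It suffices to show that one batch comes within $\theta$ of a given point of norm at most $C_0$ with probability bounded away from 0.

Let $\mathcal N$ count the subsets of the batch that have size at least $b/3$ and achieve this. By the local limit theorem, $\operatorname{Exp}(\mathcal N)=\Omega(2^b\theta^mb^{-m/2})\to\infty$.

For distinct subsets $I,I'$ of this size, at least two of $I\cap I'$, $I\setminus I'$ and $I'\setminus I$ are non-empty. If two have sizes $i_1,i_2\ge1$, conditioning on the third shows that both subsets succeed with probability $O(\theta^{2m}(i_1i_2)^{-m/2})$. The pairs with two parts of size at least $b/10$ therefore contribute $O(\operatorname{Exp}(\mathcal N)^2)$ to the second moment. All other pairs have $|I\triangle I'|<b/5$. There are at most $2^{7b/4}$ of these, so their contribution is negligible. Hence $\Pr(\mathcal N>0)\ge\operatorname{Exp}(\mathcal N)^2/\operatorname{Exp}(\mathcal N^2)=\Omega(1)$. ∎

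For $j\in W$ write $c_j=1-h\xi_j$, $p_j=(c_j-r_j)\omega_j$ and $g_j=(\omega_j,\xi_j)\in\Sigma\times[0,1]$. The points $(g_j,r_j)$ form a Poisson process with intensity

$$m\mu\,(1-h\xi-r)^{m-1}\,d\omega\,d\xi\,dr,\qquad\text{where }\mu=\nu h/m!\sim\beta k.\tag{3.1}$$

With $g$ uniform on $\Sigma\times[0,1]$, define the positive definite matrix $M=m\operatorname{Exp}(gg^{\mathsf T})$ and the quadratic form

$$Q(z)=\tfrac12z^{\mathsf T}M^{-1}z=\max_\alpha\,\big(\alpha\cdot z-\tfrac12\alpha^{\mathsf T}M\alpha\big),\qquad z\in\mathbb R^{m+1}.$$

For $F\subseteq W$ put $J(F)=\sum_Fe_j$, $\zeta(F)=\sum_Fe_j\xi_j$ and $z(F)=(P(F),\zeta(F))$. Then

$$\sum_Fe_jc_j=J(F)-h\zeta(F),\qquad z(F)=\sum_Fe_jg_j+O(h|F|+\rho(F)).\tag{3.2}$$

The next two lemmas say that a displacement $z$ costs about $Q(z)/\mu$.

**Lemma 3.2.** *Fix $t,\epsilon>0$, and let $R\to\infty$ with $R=O(k^{1/3})$. W.h.p. every $F\subseteq W$ with $\rho(F)\le tR^2/k$ satisfies*

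$$|F|\le(2t+m+1)R\qquad\text{and}\qquad Q(z(F)/R)\le\beta k\rho(F)/R^2+\epsilon .$$

**Proof.** For fixed $\alpha$ and all $F\subseteq W$,

$$R|F|-\mu\rho(F)\le\sum_{W}(R-\mu|r_j|)^+=(m+o_p(1))R^2,$$

$$R\,\alpha\cdot\sum_Fe_jg_j-\mu\rho(F)\le\sum_W(Re_j\,\alpha\cdot g_j-\mu|r_j|)^+=\big(\tfrac12\alpha^{\mathsf T}M\alpha+o_p(1)\big)R^2 .$$

The means of the sums over $W$ come from (3.1), and their variances are $O(R^3)$. The first line bounds $|F|$, and so confines $z(F)/R$ to a bounded set. Now apply the second line to a fine finite net of vectors $\alpha$ and use (3.2). ∎

**Lemma 3.3.** *Fix $C_0,\epsilon>0$. There is a $C_1$ such that the following holds for large $n$. Let $z=(v,\zeta)$ satisfy $\|z\|\le C_0L$, and let $J$ be an integer with $|J-\sigma(v)|\le1$. With probability at least $1-\epsilon$, some $F\subseteq W$ has*

$$J(F)=J,\qquad|\zeta(F)-\zeta|\le k^{-2},\qquad|P(F)_i-v_i|\le k^{-2}\quad(1\le i<m),$$

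$$|F|\le C_1(L+Y),\qquad|\mu\rho(F)-Q(z)|\le C_1(LY+Y^2).$$

**Proof.** Let $Y'$ be a large constant multiple of $Y$, let $\alpha=M^{-1}z$, and start with

$$F_0=\{j\in W:\ Y'<\mu|r_j|<Y'+e_j\,\alpha\cdot g_j\}.$$

Compute means and variances from (3.1), noting that $L(h+(L+Y')/k)\to0$. This gives $|F_0|=O_p(L)$ and

$$z(F_0)=z+O_p(L^{1/2}),\qquad J(F_0)=J+O_p(L^{1/2}),\qquad\mu\rho(F_0)=Q(z)+Y'|F_0|+O_p(L^{3/2}).$$

W.h.p. there are $\Omega(Y')$ items of each sign with $Y'/2<\mu|r_j|\le Y'$. Add $O_p(L^{1/2})$ of them to make the signed count exactly $J$. In the $m$ coordinates still to be corrected, the error is now $O_p(L^{1/2})=o_p(Y)$.

Consider the items of $W$ with $\mu|r_j|\le Y'/2$ for which $\xi_j$ and the first $m-1$ coordinates of $p_j$ all lie in $[0,1/(2m)]$. They are independent of the items used so far. By Lemma 2.1(iii), these $m$ coordinates are exactly uniform on that cube. W.h.p. there are at least $c'Y'$ such items of each sign, where $c'>0$ depends only on $m$.

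Pair items of opposite signs. Adding a pair preserves the signed count and changes the $m$ coordinates by a difference of two uniform vectors. If $Y'/Y$ is large enough, Lemma 3.1 reduces the error to $k^{-2}$ with probability at least $1-\epsilon/2$. The two corrections together use $O_p(Y')$ items, each with $\mu|r_j|\le Y'$. ∎

### The free items

For $u\in\mathbb R^m$, consider the prices $y_i(1+u_i/\nu)$. The reduced cost of item $j$ becomes $r_j-u\cdot p_j/\nu$, which vanishes on the hyperplane $u\cdot p_j=\nu r_j$. Let $\Phi(u)$ be the set of core items for which exactly one of $\nu r_j>u\cdot p_j$ and $r_j>0$ holds. Its members satisfy $|\nu r_j|\le2\|u\|$ and $e_j\,u\cdot p_j\le0$. Also $\Phi(tu)$ increases with $t>0$.

Let $R\to\infty$ with $R=O(k^{1/3})$. The points $(p_j,\nu r_j/R)$, $j\notin B$, have intensity $R$ on a region that converges locally to $\Delta\times\mathbb R$. The law of large numbers, applied to a fixed fine grid of boxes, gives the following uniformly for $\|u\|=O(R)$:

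$$|\Phi(u)|=O_p(R),\qquad\rho(\Phi(u))=O_p(R^2/K),\qquad P(\Phi(u))=-Hu+o_p(R).\tag{3.3}$$

If only the items with $\sigma(p_j)\le1/2$ are counted, the same holds with $2^{-m-2}H$ in place of $H$. These items are not in $W$. Taking the scalar product with $u/\|u\|$, and using the sign and monotonicity properties above, we obtain a constant $c_0=c_0(m)>0$ such that w.h.p.

$$\|P(\Phi(u)\setminus W)\|\ge c_0R\quad\text{whenever }\|u\|\ge R.\tag{3.4}$$

Let $\mathcal H$ be a Poisson process of unit intensity of points $(p,\tau)\in\Delta\times\mathbb R$. We regard each point as an item with $\nu r=\tau$, and also as the hyperplane $u\cdot p=\tau$. We can choose $\mathcal H$ independently of $W$, $P_B$ and $x_B^*$ so that w.h.p. the following holds.

**(C)** The items with $0<|\nu r_j|\le L^{4/3}$ are exactly the points of $\mathcal H$ with $|\tau|\le L^{4/3}$. Neither they nor the members of $B$ have profit above $1-2k/K$.

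To do this, let $\mathcal H$ share its points with the core items outside $W\cup B$ where their regions overlap, and generate it independently elsewhere. The regions that can spoil (C) have measure $O(L^{8/3}/K+L^{4/3}k/K)=o(1)$. The claim about $B$ follows from Lemma 2.1(ii). For $\|u\|=O(L)$ we may thus compute $\Phi(u)$ from $\mathcal H$ and $B$, and we do so below.

The hyperplane process $\mathcal H$ is stationary. Put $p=s\omega$ and $\tau=st$, so that the hyperplane is $u\cdot\omega=t$. Then

$$dp\,d\tau=s^m\,ds\,d\omega\,dt/(m-1)!.\tag{3.5}$$

Given the hyperplanes, the *sizes* $\sigma(p_j)$ are therefore independent, with density $(m+1)s^m$ on $[0,1]$. With probability 1 all cells of the arrangement are bounded, because normals close to each coordinate direction occur with arbitrarily large offsets of both signs. The mean number of vertices per unit volume is positive and finite.

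The *upper cell* of a vertex $u$ is the cell containing $u+t\mathbf 1$ for small $t>0$. It corresponds to rounding down the $m$ items whose hyperplanes meet at $u$. Define $\kappa_m\in(0,\infty)$ by

$$\kappa_m\det H=\text{the mean number of distinct upper cells per unit volume.}\tag{3.6}$$

For $m=1$ every cell is an upper cell. Their density is $1/2$ and $H=1/3$, so $\kappa_1=3/2$.

Call a vertex of $\mathcal H$ *$A$-regular* if its upper cell has diameter at most $A$ and its $m$ normals $\omega_j$ have determinant at least $1/A$ in absolute value. Define $\kappa(A)$ as in (3.6), counting only the upper cells of $A$-regular vertices. As $A\to\infty$, the density of the other vertices tends to 0, and $\kappa(A)\to\kappa_m$.

Let $\theta(u)\in[-1/2,1/2)$ be the residue of $\sigma(s(\Phi(u)))$ modulo 1. Say that $u$ *hits* a set $U\subset\mathbb R^{m+1}$ if

$$(Hu/L,\ L^m\theta(u))\in U.$$

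**Lemma 3.4.** *Let $U$ be a fixed compact convex set with non-empty interior. Then*

*(a) $\limsup\Pr(\text{no $A$-regular vertex hits }U)\le\exp(-\kappa(A)|U|)$ for each fixed $A$;*

*(b) $\liminf\Pr(\text{no vertex of the arrangement of }\mathcal H\cup B\text{ hits }U)\ge\exp(-\kappa_m|U|)$.*

**Proof.** For each upper cell $D$ of an $A$-regular vertex, let $u_D$ be the lexicographically first such vertex. Discard the cell containing 0, whose $u_D$ hits $U$ with probability $o(1)$ by (2.4). Let $X$ count the remaining $u_D$ that hit $U$. We shall show that

$$X\text{ converges in law to a Poisson variable of mean }\kappa(A)|U|.\tag{3.7}$$

This implies (a). We need two geometric facts.

**(G1)** *The number of points $Hu_D/L$ in a fixed box $\mathcal B$ is $(\kappa(A)|\mathcal B|+o_p(1))L^m$.*

The number of $u_D$ in a unit cube is determined by the hyperplanes meeting a bounded neighbourhood of the cube. It is at most a polynomial in their number, so all its moments are finite. The probability that one hyperplane meets two such neighbourhoods tends to 0 as their distance grows. The covariances therefore tend to 0, and Chebyshev's inequality gives (G1).

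**(G2)** *Fix $q,\epsilon,C$. W.h.p. the following holds for all points $u_0,\dots,u_q$ of norm at most $CL$ such that $u_0$ is at distance at least $\epsilon L$ from the others. There are two families of $\Omega(L)$ hyperplanes, each giving a constant sign pattern on the points, and the two patterns differ exactly at $u_0$.*

Scale by $1/L$. Take a hyperplane through $u_0$, with normal in $\Sigma$, that misses the other points. Shift it slightly each way and take small neighbourhoods of the two results. These serve for all nearby configurations too. By compactness, finitely many neighbourhoods suffice, and w.h.p. each contains $\Omega(L)$ members of $\mathcal H$. This proves (G2).

*Proof of (3.7).* Condition on $P_B$, $x_B^*$ and the hyperplanes, leaving only the sizes random. By passing to subsequences we may assume that (G1) and (G2) hold. Let $\chi_D(j)=1$ if hyperplane $j$ of $\mathcal H$ separates $D$ from 0, and $\chi_D(j)=0$ otherwise. The vectors $\chi_D$ are distinct and non-zero, and

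$$\theta(u_D)\equiv\text{const}_D-\sum_j\chi_D(j)\,e_j\,\sigma(p_j)\pmod 1 .$$

The point $u_D$ hits $U$ when $\theta(u_D)$ lies in a certain interval $I_D$ of length $O(L^{-m})$. By (G1), only $O(L^m)$ cells have $I_D\ne\varnothing$, and $\sum_D|I_D|\to\kappa(A)|U|$.

The $q$th factorial moment of $X$ is the sum, over $q$-tuples of distinct such cells, of the probability that all of them hit. Call a tuple *spread* if $0,u_{D_1},\dots,u_{D_q}$ are at mutual distances at least $\epsilon L$. By (G1), at most $(O(\epsilon^m)+o(1))L^{mq}$ tuples are not spread. There are three cases.

*Spread tuples.* Apply (G2) with each $u_{D_i}$ in turn as the distinguished point. It shows that there are $q$ linearly independent vectors, each equal to $e_j(\chi_{D_1}(j),\dots,\chi_{D_q}(j))$ for $\Omega(L)$ hyperplanes $j$. Taking one hyperplane for each vector gives a contribution to the residues with a bounded density on $(\mathbb R/\mathbb Z)^q$.

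The non-trivial Fourier coefficients of this density are square summable and less than 1 in modulus. Its convolution powers therefore tend uniformly to 1. Only finitely many such densities can occur. Hence the tuple hits with probability $(1+o(1))\prod_i|I_{D_i}|$, uniformly.

*Other tuples with linearly independent $\chi_{D_i}$.* Choose $q$ hyperplanes giving a non-singular minor, and condition on all other sizes. The residues have joint density $O(1)$, so the tuple hits with probability $O(L^{-mq})$. These tuples contribute $O(\epsilon^m)+o(1)$.

*Tuples of rank $q'<q$.* Suppose that $\chi_{D_1},\dots,\chi_{D_{q'}}$ form a basis, and let $\chi_D=\sum_i\alpha_i\chi_{D_i}$ be another member. We claim that the basis is not spread.

If it were, $u_D$ would be at distance less than $\epsilon L/2$ from at most one $u_{D_i}$. For any other $i$, (G2) gives two hyperplanes on which $\chi_{D_i}$ differs, while $\chi_D$ and the remaining basis vectors agree. This forces $\alpha_i=0$. So $\chi_D$ is a multiple of a single $\chi_{D_i}$, which is impossible.

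A space of dimension $q'$ contains at most $2^{q'}$ vectors with entries 0 and 1. Each basis thus extends to $O(1)$ tuples. By the previous case applied to the basis, these tuples also contribute $O(\epsilon^m)+o(1)$.

Letting $\epsilon\to0$, the $q$th factorial moment tends to $(\kappa(A)|U|)^q$. This proves (3.7).

*Proof of (b).* Call a vertex *exceptional* if it is not $A$-regular or lies within distance $A$ of a hyperplane of $B$. Given $P_B$, the expected number of exceptional vertices of norm $O(L)$ is at most $\epsilon_AL^m+O(L^{m-1})$, where $\epsilon_A\to0$ as $A\to\infty$. By (2.4), one of them hits $U$ with probability $O(\epsilon_A)+o(1)$.

Any other vertex $u$, with upper cell $D$, has $\theta(u)=\theta(u_D)$ and $\|u-u_D\|\le A$. If $u$ hits $U$, then for large $L$ the point $u_D$ hits any fixed convex neighbourhood of $U$. Apply (3.7) to that neighbourhood, shrink it to $U$, and let $A\to\infty$. ∎

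## 4. The accuracy of the scheme

We first estimate $G_k=z_{\rm LP}-\hat z_k$. Let $\|u\|=O(L)$ and $F'\subseteq W$. By (C), the sets $\Phi(u)$ and $W$ are disjoint. From (2.3), (3.2) and (3.3),

$$\operatorname{loss}(\Phi(u)\cup F')=\sigma(s(\Phi(u)))-J(F')+h\zeta(F')+o_p(L^2/k),\tag{4.1}$$

uniformly in $u$ and $F'$.

The larger of $L^{m+2}/k$ and $L^{m+1}k/K$ equals 1. Passing to a subsequence, assume that they converge to $d_1$ and $d_2$ respectively. Define the convex body

$$U_{t,\beta}=\{(v,\ d_1\ell-\beta d_2\zeta):\ v\in\mathbb R^m,\ \zeta\in\mathbb R,\ Q(v,\zeta)/\beta\le\ell\le t\}.$$

Its volume is continuous in $(t,\beta)$. It tends to 0 as $t\to0$ and to $\infty$ as $t\to\infty$.

### A lower bound for $G_k$

**Lemma 4.1.** *(a) For each $t>0$, $\liminf\Pr(G_k>tL^2/k)\ge\exp(-\kappa_m|U_{t,1}|)$.*

*(b) W.h.p. $G_k>(\log^2k)/(64mk)$.*

**Proof.** Take $\beta>1$, and let $R$ be either $L$ or $\log k$. Suppose that rounding LP($S$), where $|S|\le k$, gives $x^F$ with $\operatorname{loss}(F)\le tR^2/k$. Write the prices of LP($S$) as $y_i(1+u_i/\nu)$, and put $F'=F\cap W$. The following deductions hold w.h.p., simultaneously for all such $S$.

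By (2.3), $\rho(F)\le tR^2/k<\eta$, so $F$ consists of core items. Lemma 3.2 gives $|F'|=O(R)=o(k)$. By (2.2), $x^F$ then contains more than $k$ items of profit above $1-h$.

The members of $S$ are the most profitable items of $x^F$. Hence every item of profit at most $1-h$ is free in LP($S$), and $F\setminus W=\Phi(u)\setminus W$. Moreover $s(F)\ge0$ and $\sigma(s(F))\le1$, so $P(F\setminus W)=s_0-s(F)-P(F')$ has norm $O(R)$. Applying (3.4) to a large constant multiple of $R$, we conclude that

$$F=(\Phi(u)\setminus W)\cup F',\qquad\|u\|=O(R).\tag{4.2}$$

(a) Take $R=L$. All prices of LP($S$) are positive, so it has $m$ fractional items. Their hyperplanes meet at $u$, and they satisfy $|\nu r_j|\le2\|u\|$. By (C), $u$ is a vertex of the arrangement of $\mathcal H\cup B$.

Put $\ell=k\operatorname{loss}(F)/L^2\in[0,t]$ and $(v,\zeta)=z(F')/L$. Lemma 3.2 gives $Q(v,\zeta)\le\beta\ell+o_p(1)$, and (3.3) gives $v=Hu/L+o_p(1)$. Since $J(F')$ is an integer, (4.1) gives

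$$L^m\theta(u)=d_1\ell-\beta d_2\zeta+o_p(1).$$

Thus $u$ hits any fixed neighbourhood of $U_{t,\beta}$. Apply Lemma 3.4(b), shrink the neighbourhood, and let $\beta\downarrow1$.

(b) Take $R=\log k$, $\beta=3/2$, $t=1/(64m)$ and $\delta=tR^2/k$. Only $O_p(R)$ hyperplanes meet the ball in (4.2), so there are $O_p(R^m)$ possibilities for $\Phi(u)$.

By (3.1), the numbers $|r_j|$, $j\in W$, have intensity at most $4mk$. The expected number of $F'\subseteq W$ with $\rho(F')\le\delta$ is therefore at most

$$\sum_{i\ge0}\frac{(4mk\delta)^i}{(i!)^2}\le\exp\big(4\sqrt{mk\delta}\big)=k^{1/2}.$$

The resulting list of candidates $F$ does not depend on $x_B^*$. A candidate is feasible with loss at most $\delta$ only if $s_0\in P(F)+\delta\Delta$. By (2.4), the conditional probability that any candidate succeeds is $O_p(R^mk^{1/2}\delta^m)=o_p(1)$. ∎

### An upper bound for $G_k$

**Lemma 4.2.** *For each $t,\epsilon>0$ there is a $C_2$ such that*

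$$\limsup\Pr\Big(G_k>\frac{tL^2+C_2(LY+Y^2)}k\Big)\le\exp(-\kappa_m|U_{t,1}|)+2\epsilon .$$

**Proof.** Choose $\beta<1$, $\epsilon'>0$ and $A$ so that

$$\exp(-\kappa(A)|U_{t-2\epsilon',\beta}|)\le\exp(-\kappa_m|U_{t,1}|)+\epsilon .$$

By Lemma 3.4(a), it suffices to treat the case where an $A$-regular vertex $u$ hits the translate $U_{t-2\epsilon',\beta}+(0,d_1\epsilon')$. Put $v=Hu/L$. There are then $\ell$ and $\zeta$ with

$$L^m\theta(u)=d_1\ell-\beta d_2\zeta,\qquad Q(v,\zeta)/\beta+\epsilon'\le\ell\le t-\epsilon'.$$

We shall construct a guess $S$ for which LP($S$) has the prices corresponding to $u$.

*The target.* Put $\Lambda=C_2(LY+Y^2)/L^2$. Since $Y=o(k^{1/(m+2)})$, we have $\Lambda L^{m+2}/k\to0$. As $\max(d_1,d_2)=1$, we can change $\ell$ or $\zeta$ by $o(1)$ so that exactly

$$\theta(u)+hL\zeta=(\ell+\Lambda)L^2/k.\tag{4.3}$$

Let $B'$ be the set of $m$ items whose hyperplanes meet at $u$, and let $\bar\omega$ be the average of their normals $\omega_j$. We aim for the slack vector $w\bar\omega$, where

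$$w=\big(\ell+\Lambda-Q(v,\zeta)/\beta\big)L^2/k .$$

For large $n$ we have $w\ge(\epsilon'/2+\Lambda)L^2/k$. Also $w=O(\delta_k)=O(L^{-m})$. Apply Lemma 3.3 with

$$z=\big(s(\Phi(u))-w\bar\omega,\ L\zeta\big),\qquad J=\sigma(s(\Phi(u)))-\theta(u).$$

This target is independent of $W$, and $z/L=(v,\zeta)+o_p(1)$ by (3.3). In particular, the constant $C_1$ does not depend on $C_2$. Except with probability $\epsilon+o(1)$, we obtain a set $F'\subseteq W$. Put $F=\Phi(u)\cup F'$.

*The slack.* By (4.1) and (4.3),

$$\operatorname{loss}(F)=(\ell+\Lambda+o_p(1))L^2/k.\tag{4.4}$$

By Lemma 3.3 and (3.3), $\rho(F)$ differs from $Q(v,\zeta)L^2/(\beta k)$ by at most $(3C_1/C_2+o_p(1))w$. By (2.3), $\sigma(s(F))$ differs from $w$ by at most the same amount. The first $m-1$ coordinates of $s(F)$ are within $k^{-2}$ of those of $w\bar\omega$. Hence

$$\|s(F)-w\bar\omega\|\le(3C_1/C_2+o_p(1))\,w .$$

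Choose $C_2$ large in terms of $C_1$ and $A$. Since $u$ is $A$-regular, we then have $s(F)=\sum_{j\in B'}w_j\omega_j$ with $0<w_j<2w$.

By (3.5), the expected number of hyperplanes within distance $O(L)$ of 0 that have size below $L^{-2/3}$ is $O(L^{1-2(m+1)/3})=o(1)$. So w.h.p. $0<w_j/\sigma(p_j)<1$ for $j\in B'$.

The variables of $B'$ are 0 in $x^F$. Raise them to $w_j/\sigma(p_j)$ and call the result $\tilde x$. It satisfies every constraint (1.1b) with equality.

*The guess.* Let $S$ consist of the $k$ most profitable items of $x^F$. Since $|F|=o_p(k)$ and $\beta<1$, (2.2) shows that w.h.p.

$$1-2k/K<\min_{j\in S}c_j\le1-h.$$

Thus all of $W$ is fixed in LP($S$), while $B'$ is free by (C). It follows that $\tilde x$ is feasible for LP($S$).

It also satisfies complementary slackness with the positive prices $y_i(1+u_i/\nu)$. For free core items, this is the definition of $\Phi(u)$. For the other free items the reduced cost keeps its sign, because

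$$|u\cdot p_j|/\nu\le\|u\|(1+|r_j|)/\nu<|r_j|\quad\text{when }|r_j|>\eta.$$

Hence $\tilde x$ is the optimum of LP($S$), and $\mathcal A_k$ examines $\lfloor\tilde x\rfloor=x^F$. Now (4.4) proves the lemma. ∎

### The main results

**Theorem 4.1.** *In the model (1.1) with $m$ fixed, let $1\le k=k(n)=o(K)$. Then $E_k$ has exact order*

$$\delta_k=\min\big\{k^{-m/(m+2)},\ K^{2/(m+1)}k^{-(m+3)/(m+1)}\big\}+\frac{\log^2k}{k}.$$

**Proof.** It is enough to argue along subsequences. First let $k\to\infty$. Since $LY+Y^2=O(L^2+\log^2k)$, Lemmas 4.1 and 4.2 show that $G_k$ has exact order $\delta_k$.

Put $k'=\lceil\sqrt{kK}\rceil$, so that $k'=o(K)$ and $k'/k\to\infty$. For given $n$, the quantity $k^{1/3}\delta_k$ is non-increasing for $k\ge21$. Thus $\delta_{k'}=o(\delta_k)$, and

$$0\le G_k-E_k=z_{\rm LP}-Z_{mn}\le G_{k'}=o_p(\delta_k).\tag{4.5}$$

This settles the case $k\to\infty$.

Now let $k$ be fixed. We always have $E_k\le m$. If the lower bound failed, there would be $\epsilon_n\to0$ with $\Pr(E_k\le\epsilon_n)$ bounded away from 0 along a subsequence. Choose $k_n\to\infty$ so slowly that $k_n=o(K)$ and $\epsilon_n=o(\delta_{k_n})$. Since $E_{k_n}\le E_k$, this contradicts the first case. ∎

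With $\kappa_m$ as in (3.6), put

$$\gamma_m=\frac{\kappa_m(2\pi)^{m/2}}{(m+1)^{(m-1)/2}\,\Gamma\big(\frac{m+4}2\big)},\qquad\gamma_m'=\frac{\kappa_m(2\pi)^{(m+1)/2}\sqrt{m/12}}{(m+1)^{(m-1)/2}\,\Gamma\big(\frac{m+3}2\big)}.$$

**Theorem 4.2.** *In the model (1.1), fix $m$ and $t>0$.*

*(a) If $k\to\infty$ and $k=o(K_1)$, then*

$$\Pr\big(k^{m/(m+2)}E_k>t\big)\to\exp\big(-\gamma_mt^{(m+2)/2}\big).$$

*(b) If $k/K_1\to\infty$ and $k=o(K_2)$, then*

$$\Pr\big(K^{-2/(m+1)}k^{(m+3)/(m+1)}E_k>t\big)\to\exp\big(-\gamma_m't^{(m+1)/2}\big).$$

**Proof.** In both cases $Y=o(L)$. Lemma 4.1(a), Lemma 4.2 and (4.5) give

$$\Pr(kE_k/L^2>t)\to\exp(-\kappa_m|U_{t,1}|).$$

It remains to find the volume. The leading $m\times m$ block of $M$ is $M_0=(I+\mathbf 1\mathbf 1^{\mathsf T})/(m+1)$, with $\det M_0=(m+1)^{1-m}$. Replacing $\xi$ by $\xi-\sigma(\omega)/2=\xi-1/2$ makes $M$ block diagonal. Hence $\det M=(m/12)\det M_0$.

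In case (a), $(d_1,d_2)=(1,0)$. Minimising $Q$ over $\zeta$ gives

$$U_{t,1}=\{(v,\ell):\tfrac12v^{\mathsf T}M_0^{-1}v\le\ell\le t\},\qquad|U_{t,1}|=\frac{(2\pi)^{m/2}\sqrt{\det M_0}}{\Gamma\big(\frac{m+4}2\big)}\,t^{(m+2)/2}.$$

In case (b), $(d_1,d_2)=(0,1)$. Now $U_{t,1}$ is a reflection of the ellipsoid $\{Q\le t\}$, whose volume is $(2\pi t)^{(m+1)/2}\sqrt{\det M}\big/\Gamma\big(\frac{m+3}2\big)$. ∎

For $m=1$ we have $\gamma_1=2\sqrt2$, which gives (1.3). The law in (b) is then exponential, with $\gamma_1'=\pi\sqrt3/2$.

Since $Z_{mn}$ has exact order $K$ [9, 13] and $E_k$ is non-increasing in $k$, Theorem 4.1 also gives the depth needed to improve on plain rounding.

**Corollary 4.1.** *Fix $a$ with $1/(m+1)<a<2/(m+1)$. Put $b=(m+1)a-1$ and*

$$f=\min\Big\{\frac{(m+2)b}m,\ \frac{(m+1)b+2}{m+3}\Big\}.$$

*Then $\Pr(E_k\le n^{-a}Z_{mn})$ tends to 0 if $k=o(K^f)$, and to 1 if $k/K^f\to\infty$.*

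Two questions remain open.

(i) For fixed $k\ge1$, does $E_k$ have a limit law with a usable closed form?

(ii) How do the three ranges in (1.2) change when $m$ grows with $n$?
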